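# Learning the filtration: Exact generalization rates for persistence layers and beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) is often trained end to end, with a graph neural network (GNN) producing the filtration. Existing generalization bounds for persistence layers keep the filtration fixed. We determine the statistical cost of learning it, up to universal constants, for every class of learnable functions and every sample size $m$. For size-normalized sum aggregation, with the vectorization also learned among all stable ones, the worst-case gap equals the Rademacher complexity of the class at **one vertex per graph** plus $\sqrt{\log m/m}$. For max aggregation, it equals a multiscale PAC-Bayes complexity under uniform perturbations, plus $m^{-1/2}$. For mean aggregation, neither quantity controls the gap. The two rates are minimax optimal. The main tool is a chain rule for measure-valued layers that loses no logarithmic factor, even in the critical dimension two, where persistence diagrams live. It also gives margin bounds for GNNs with learned persistence that have no explicit dependence on width, degree, graph size, or number of filtrations.

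## 1 Introduction

A persistence layer makes three choices: a filtration of the input, a transformation of the points of the resulting diagram, and a rule for aggregating them. PersLay [9] learns the second. Graph filtration learning [16] and topological GNNs [17, 18] also learn the first, and this has become a central use of PH in machine learning [10].

Brilliantov, Souza and Garg [8] obtained PAC-Bayes bounds for PersLay and for its combination with GNNs. Their analysis assumes a fixed filtration. They left two questions open: what happens when the filtration is learned, and how tight such bounds can be. The classical stability theorem reduces the first question to perturbing the filtration uniformly over all vertices of all graphs. Uniform perturbations are expensive, however. Even for linear filtrations of unit norm they cost the ambient dimension, which linear prediction does not.

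We show that the aggregation rule decides whether this cost is real. Let $\mathcal H$ be any bounded class of learnable corrections to a fixed filtration. The worst-case gap between empirical and expected outputs is of order

$$
\mathfrak R_m^*(\mathcal H)+\sqrt{\frac{\log m}{m}}\quad\text{for sums},\qquad\qquad \mathrm{PB}_m(\mathcal H)+\frac1{\sqrt m}\quad\text{for maxima}.
$$

Here $\mathfrak R^*_m$ is the Rademacher complexity on $m$ single vertices, and $\mathrm{PB}_m$ integrates the KL cost of uniform perturbations over their radius. The first rate includes the cost of learning an arbitrary stable vectorization.

Table 1: Summary of results.

| **Section 3: Composition without loss** | |
|---|---|
| Chain rule for measure-valued layers | Thm. 1 |
| Jointly learned filtration and vectorization | Cor. 1 |
| GNNs with learned persistence | Cor. 2 |
| **Section 4: Exact rates** | |
| Sum, max and mean aggregation | Thm. 2 |

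**Our contributions** are:

(Upper bounds) We prove a distribution-dependent chain rule in which the cost of the filtration and the cost of the vectorization add. It holds in every homological degree and over every field.

(Lower bounds) We show that both rates are attained for each class $\mathcal H$, already in degree zero on forests, and that no estimator improves on them.

## 2 Preliminaries

**Notation.** An input $G$ is a finite attributed graph or simplicial complex. Samples $G_1,\dots,G_m$, $m\ge2$, are i.i.d. from a distribution $\mathcal D$, and $\varepsilon_i$ are independent uniform signs. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. The cube $[0,1]^d$ carries the $\ell_\infty$ metric, and $\mathrm{Lip}$ is its set of real 1-Lipschitz functions. We write $\mathrm{clip}$ for projection onto $[0,1]$. Filtration classes are nonempty and countable, which avoids measurability issues.

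Let $n_v$ be the number of simplices containing the vertex $v$. Define the size $|G|=\sum_v n_v$ and the vertex distribution $\mu_G(v)=n_v/|G|$. For a graph, $|G|=|V|+2|E|$. Let $\mu_{\mathcal D}$ be the law of $(G,v)$ when $G\sim\mathcal D$ and $v\sim\mu_G$.

**Learnable filtrations.** A function $a:V(G)\to[0,1]$ filters $G$ by assigning to each simplex the maximum of $a$ over its vertices. Fix a homological degree and a field. We write $\mathrm{Dg}(G,a)$ for the persistence diagram, with infinite deaths replaced by 1 and diagonal points removed. A *filtration class* $\mathcal F$ is any set of functions $f(G,v)\in[0,1]$, such as the outputs of a GNN. Its Rademacher complexity under a law $\mu$ is

$$
\mathfrak R_m(\mathcal F;\mu)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\varepsilon_if(x_i)\Big|,\qquad x_i\overset{\rm iid}{\sim}\mu,
$$

and $\mathfrak R_m^*(\mathcal F)=\sup_\mu\mathfrak R_m(\mathcal F;\mu)$.

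**Persistence layers.** We absorb PersLay's weight function into its point transformation. Let $\Phi$ be the set of *all* 1-Lipschitz functions on $\{0\le p_1\le p_2\le1\}$ that vanish on the diagonal. Up to scaling, it contains the tent functions of landscapes and the pixels of persistence images. For $\varphi\in\Phi$, put

$$
\mathrm{Sum}_\varphi(G,a)=\frac1{|G|}\sum_{p\in\mathrm{Dg}(G,a)}\varphi(p).
$$

The layer $\mathrm{Mean}_\varphi$ divides by the number of diagram points instead of $|G|$. For $\varphi\ge0$, the layer $\mathrm{Max}_{k,\varphi}$ returns the $k$th largest value of $\varphi(p)$, padding with zeros.

We use two known results. The first is stability, proved in Appendix A for completeness.

**Lemma 1** (Skraba and Turner [29]; Cohen-Steiner et al. [12]). *For all $a,a':V(G)\to[0,1]$,*

$$
|\mathrm{Sum}_\varphi(G,a)-\mathrm{Sum}_\varphi(G,a')|\le\|a-a'\|_{L_1(\mu_G)},\qquad
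|\mathrm{Max}_{k,\varphi}(G,a)-\mathrm{Max}_{k,\varphi}(G,a')|\le\|a-a'\|_\infty .
$$

**Chaining.** For a metric space $(T,\rho)$, let $\gamma_\alpha(T,\rho)=\inf\sup_t\sum_{n\ge0}2^{n/\alpha}\operatorname{diam}\mathcal A_n(t)$. The infimum is over increasing partitions with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $\mathcal A_n(t)$ is the cell containing $t$.

**Lemma 2** (Bednorz and Martynek [4]; see [31, Thm. 6.8.3]). *Let $\mathcal G$ be a finite class of bounded mean-zero functions of i.i.d. variables $X_i$, and let $S=\mathbb E\max_{g}|\sum_{i\le m}g(X_i)|$. Then each $g\in\mathcal G$ can be written as $g^{(1)}+g^{(2)}$ so that*

$$
\gamma_2(\{g^{(1)}\},L_2)\le\frac{CS}{\sqrt m},\qquad\gamma_1(\{g^{(1)}\},L_\infty)\le CS,\qquad\mathbb E\max_g\sum_{i\le m}|g^{(2)}(X_i)|\le CS.
$$

## 3 Composition without loss

Our main upper bound uses only one property of persistence. Suppose each input $G$ has a finite set $V(G)$ of sites with a probability measure $\mu_G$. A *$d$-dimensional transport layer* maps $G$ and any $a:V(G)\to[0,1]$ to a signed measure $\Lambda(G,a)$ on $[0,1]^d$. This measure must have total mass zero and total variation at most one, and satisfy

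$$
\Big|\int\psi\,d\Lambda(G,a)-\int\psi\,d\Lambda(G,a')\Big|\le\|a-a'\|_{L_1(\mu_G)}\qquad\text{for all }\psi\in\mathrm{Lip}.\tag{1}
$$

---

**Chain rule for transport layers**

**Theorem 1.** *For every $d$-dimensional transport layer, every class $\mathcal F$ and every distribution $\mathcal D$,*

$$
\mathbb E\sup_{f\in\mathcal F}\ \sup_{\psi\in\mathrm{Lip}}\Big|\frac1m\sum_{i=1}^m\varepsilon_i\int\psi\,d\Lambda(G_i,f)\Big|\le C_d\big(\mathfrak R_m(\mathcal F;\mu_{\mathcal D})+r_d(m)\big),\tag{2}
$$

*where $r_1(m)=m^{-1/2}$, $r_2(m)=\sqrt{\log m/m}$, $r_d(m)=m^{-1/d}$ for $d\ge3$, and $C_d$ depends only on $d$.*

---

*Proof sketch.* Lemma 2 splits each filtration into a part that is small in $L_1$ and a part that can be chained. Condition (1) handles the first part. For the second, we refine the filtration and $\psi$ together: at step $j$, both are known to accuracy $2^{-j}$. In the plane, maximizing over $\psi$ separately at each step would give $\log m/\sqrt m$. Instead, we charge each step for the Fourier energy of $\psi$ at that scale. All steps share a bounded total energy, so the cost drops to $\sqrt{\log m/m}$. The charges are deterministic, so each step keeps the concentration needed for a union bound over filtrations. The full proof is in Appendix B. □

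**Discussion.** The term $r_d(m)$ is the classical Wasserstein rate for one empirical measure, and $\mathfrak R_m$ is the cost of learning $f$ with no layer on top. Theorem 1 says that learning both costs only their sum. For a single fixed $\psi$, the argument behind Maurer's contraction inequality [23] suffices. The difficulty is the joint supremum, where covering arguments introduce extra logarithms in both terms.

**Applying Theorem 1 to PersLay.** A normalized diagram minus its reflection in the diagonal is, up to a factor two, a two-dimensional transport layer.

**Corollary 1.** *For every $\mathcal F$ and $\mathcal D$, in every homological degree and over every field,*

$$
\mathbb E\sup_{f\in\mathcal F,\ \varphi\in\Phi}\Big|\frac1m\sum_{i=1}^m\mathrm{Sum}_\varphi(G_i,f)-\mathbb E\,\mathrm{Sum}_\varphi(G,f)\Big|\le C\Big(\mathfrak R_m(\mathcal F;\mu_{\mathcal D})+\sqrt{\frac{\log m}m}\Big).
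$$

The supremum over $\Phi$ is the dual form of the 1-Wasserstein distance between persistence measures. Thus the average diagram converges to the expected diagram at this rate, simultaneously for all filtrations in $\mathcal F$.

**Applying Theorem 1 to GNNs with persistence.** Any vertex-level Rademacher bound can be inserted in (2). As an example, take the parallel architecture of [8] and let its GNN produce the filtrations.

- Features satisfy $\|H_v^{(0)}\|_2\le B$, and $H_v^{(t)}=\mathrm{ReLU}\big(W_t\operatorname{mean}_{u\in N(v)\cup\{v\}}H_u^{(t-1)}\big)$ for $1\le t\le L$.
- There are any number of filtrations $f_j(v)=\mathrm{clip}(o_v+\langle w_j,H_v^{(L)}\rangle)$, where $\|w_j\|_2\le1$ and $o$ is a fixed filtration.
- Channel $j$ outputs $\mathrm{Sum}_{\varphi_j}(G,f_j)$ in degree 0 or 1. The maps $\varphi_j$ take values in Euclidean spaces of any dimension and vanish on the diagonal. Their squared Lipschitz constants sum to at most $A^2$.
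- These outputs and $\operatorname{mean}_vH_v^{(L)}$ are concatenated and passed to a scalar, bias-free ReLU network with $\ell$ layers.

Fix a Frobenius-norm bound for each weight matrix. Let $M_G$ and $M_H$ be the products of these bounds over the GNN and the head. For labels $y\in\{\pm1\}$, let $L_{\mathcal D,0}(g)=\Pr(yg(G)\le0)$, and let $\hat L_{\mathcal S,\gamma}(g)$ be the fraction of training examples with $yg(G)\le\gamma$.

**Corollary 2.** *For $\gamma,\delta>0$, with probability at least $1-\delta$, every such model $g$ satisfies*

$$
L_{\mathcal D,0}(g)\le\hat L_{\mathcal S,\gamma}(g)+\frac{CM_H}{\gamma\sqrt m}\Big((1+A)BM_G\sqrt{L+\ell}+A\sqrt{\ell+\log m}\Big)+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

## 4 Exact rates

To state lower bounds for every class, we let the model learn a correction to a fixed filtration. Each vertex carries a feature $z_v\in\mathcal Z$ and an offset $o_v\in[0,1-\eta]$, where $\eta=1/50$ only sets the scale. Given a class $\mathcal H$ of functions $\mathcal Z\to[0,\eta]$, define

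$$
f_h(G,v)=o_v+h(z_v),\qquad h\in\mathcal H.
$$

For a class $\mathcal C$ of functions on such inputs, its *worst-case gap* is

$$
\mathrm{Gap}_m(\mathcal C)=\sup_{\mathcal D}\ \mathbb E\sup_{g\in\mathcal C}\Big|\frac1m\sum_{i=1}^m g(G_i)-\mathbb Eg(G)\Big|.
$$

For a prior $P$, let $\kappa_P(h,r)=-\log P\{h':\|h'-h\|_\infty\le r\}$. This is the least KL divergence from $P$ of a posterior that perturbs $h$ by at most $r$ on every input. Perturbation analyses [8, 20, 26] control essentially this quantity at one radius. We integrate it over all radii:

$$
\mathrm{PB}_m(\mathcal H)=\sup_{T\subseteq\mathcal H\text{ finite}}\ \inf_{P\text{ on }T}\ \max_{h\in T}\int_0^\infty\min\Big\{1,\sqrt{\kappa_P(h,r)/m}\Big\}\,dr.\tag{3}
$$

Any prior on a larger function space gives an upper bound on (3), up to a factor two, by projecting it to the nearest point of $T$.

**Theorem 2.** *The following hold for every $m\ge2$ and, in (a) and (b), for every $\mathcal H$. The upper bounds hold for all complexes and degrees. The lower bounds hold in degree zero on forests.*

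*(a) Sum aggregation satisfies*

$$
\mathrm{Gap}_m\{\mathrm{Sum}_\varphi(\cdot,f_h):h\in\mathcal H,\ \varphi\in\Phi\}\ \asymp\ \mathfrak R_m^*(\mathcal H)+\sqrt{\frac{\log m}m}.
$$

*(b) For every $k$ and nonnegative $\varphi\in\Phi$,*

$$
\mathrm{Gap}_m\{\mathrm{Max}_{k,\varphi}(\cdot,f_h):h\in\mathcal H\}\le C\big(\mathrm{PB}_m(\mathcal H)+m^{-1/2}\big).
$$

*The reverse inequality holds, with $c$ in place of $C$, for $k=1$ and $\varphi(p)=\big(\tfrac18-\|p-(\tfrac14,\tfrac34)\|_\infty\big)_+$.*

*(c) There is a one-parameter class with $\mathfrak R_m^*(\mathcal H)+\mathrm{PB}_m(\mathcal H)\le Cm^{-1/2}$ for which $\mathrm{Mean}_\varphi$, with $\varphi(p)=(p_2-p_1)/2$, has gap at least $1/6$ for every $m$.*

*(d) In each case, every estimator of the expectations $(\mathbb Eg)_{g\in\mathcal C}$ has worst-case expected uniform error at least $\mathrm{Gap}_m(\mathcal C)/4$.*

*Proof sketch.* Part (a) combines Corollary 1 with the Ajtai–Komlós–Tusnády lower bound. The upper bound in (b) applies PAC-Bayes at every scale. For the lower bound, one bar in the diagram of a path can measure the uniform distance between $h$ and a prescribed function. Taking a maximum over paths then realizes arbitrary Lipschitz functions of $h$. An ultrametric subset of $\mathcal H$ supports random Lipschitz functions that attain (3). Part (c) uses the fact that an arbitrarily short bar changes the denominator of the mean. Full proofs are in Appendix C. □

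Table 2: **Special cases of Theorem 2**, from standard Rademacher and packing estimates. Classes are rescaled to $[0,\eta]$. Constants in the last row depend on $s$.

| Class $\mathcal H$ | Sum | Max |
|---|---|---|
| Linear, norm $\le1$, on the unit ball of $\mathbb R^w$ | $\sqrt{\log m/m}$ | $\min\{1,\sqrt{w/m}\}$ |
| Infinite binary class of VC dimension $v\le m$ | $\sqrt{(v+\log m)/m}$ | $1$ |
| Lipschitz functions on $[0,1]^s$, $s\ge3$ | $m^{-1/s}$ | $m^{-1/s}$ |

**Discussion.** The dimension factor produced by uniform perturbations is necessary for max aggregation and unnecessary for sums. For fixed filtrations, the bounds of [8] favor mean or $k$-max over sum. Once the filtration is learned, the sum divided by input size is the only one of the three that always inherits learnability from $\mathcal H$.

## 5 Related Works

**Generalization of GNNs and PH.** Garg et al. [14] and Liao et al. [20] gave Rademacher and PAC-Bayes bounds for GNNs, and [8] added PersLay. Majhi et al. [21] and Bagchi et al. [3] recently obtained statistical guarantees for classifiers built on prescribed diagram embeddings. Divol and Lacombe [13] studied the expected diagram of a fixed filtration, with rate $m^{-1/2}$ up to logarithms for diagrams of bounded mass. To our knowledge, earlier work gives no sharp rate uniformly over a general filtration class.

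**Chain rules and matching.** Maurer [22] proved a Gaussian chain rule. Golowich et al. [15] composed a scalar class with all Lipschitz functions at a polylogarithmic loss. The closest method to ours is that of Chu and Raginsky [11], who use the Bednorz–Latała decomposition to treat pointwise compositions. Our first step is its analogue for pooled inputs. Related uniform Wasserstein bounds for linear projections appear in [6, 27]. For a single measure, the planar rate is due to Ajtai, Komlós and Tusnády [1] and Talagrand [30]. We adapt the Fourier smoothing of Bobkov and Ledoux [5] and use quadratic offsets as in [19]. The new step is to carry the energy budget through a chain over filtrations.

**PAC-Bayes and maxima.** The upper bound in Theorem 2(b) is an instance of chained PAC-Bayes [2]. Our lower bound follows the ultrametric route to majorizing measures [24, 31], with a truncation at sample size $m$ and a realization by persistence diagrams. Sabato and Tishby [28] studied pooling over bags of bounded size, where the overhead is polylogarithmic in that size.

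## 6 Conclusion, Implications, and Limitations

We determined the worst-case cost of learning a filtration for every class of learnable functions. Normalized sums inherit the vertex-level complexity of the class. Maxima pay its full perturbation complexity, and means can fail when both complexities are small. Theorem 1 also applies outside topology, to any layer satisfying (1).

The lower bounds are worst-case over distributions and concern uniform estimation rather than a particular training algorithm. Those for maxima use very large graphs, so better rates are possible under a size constraint. Unnormalized sums incur the input size as a scale factor. Point transformations must vanish on the diagonal: with $\varphi\equiv1$, the example in Theorem 2(c) defeats sums as well. Finally, we do not treat architectures that feed persistence pairs back to individual vertices.

# A Tools and stability

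Besides symmetrization and scalar contraction, we use the following results.

**(F1)** [7, Thm. 6.10] Let $Y$ be a supremum of affine functions of independent signs, with all slope vectors of Euclidean norm at most $\sigma$. Then $\Pr(Y\ge\mathbb EY+t)\le e^{-t^2/(8\sigma^2)}$ for $t\ge0$.

**(F2)** [25] The average $X$ of $m$ independent signs satisfies $\Pr(X\ge x)\ge ce^{-Cmx^2}$ for $0\le x\le c$.

**(F3)** [1] For i.i.d. uniform $U_i\in[0,1]^2$, we have $\mathbb E\sup_{\psi\in\mathrm{Lip}}|\frac1m\sum_i\psi(U_i)-\int\psi|\ge c\sqrt{\log m/m}$.

**(F4)** [24] Let $P$ be a probability measure on a finite metric space with metric $\rho$. There are a set $S\subseteq\operatorname{supp}P$, a probability measure $\nu$ with support $S$, and an ultrametric $\rho'$ on $S$ with $\rho'\le\rho\le C\rho'$, such that $\nu(B_\rho(t,r))\le P(B_\rho(t,Cr))^{1/2}$ for all $t\in S$ and $r>0$. Balls are closed.

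**(F5)** [15, Lemma 1] For any set of vector tuples $(x_1,\dots,x_m)$ and any $\lambda>0$,

$$
\mathbb E\sup_{x,\ \|W\|_F\le M}e^{\lambda\|\sum_i\varepsilon_i\mathrm{ReLU}(Wx_i)\|_2}\le2\,\mathbb E\sup_xe^{\lambda M\|\sum_i\varepsilon_ix_i\|_2}.
$$

**Proof of Lemma 1.** Extend $a,a'$ to simplices by taking maxima, and interpolate linearly between the two extensions. The interpolation splits into finitely many closed intervals, on each of which one total order of the simplices is compatible with the filtration.

On such an interval the persistence pairing is fixed. Each diagram coordinate is either the value of a simplex or the constant 1, and each simplex is used at most once. Diagonal points contribute zero. Summing over the intervals, $\sum_p\varphi(p)$ changes by at most

$$
\sum_{\text{simplices }\sigma}|a(\sigma)-a'(\sigma)|\le\sum_vn_v|a(v)-a'(v)|.
$$

This proves the first claim. Every point moves at speed at most $\|a-a'\|_\infty$, and hence so does the $k$th largest value of $\varphi$. This proves the second. □

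# B Proof of Theorem 1

Constants in this section may depend on $d$. By monotone convergence, assume $\mathcal F$ is finite. Write $R=\mathfrak R_m(\mathcal F;\mu_{\mathcal D})$, $\mu_i=\mu_{G_i}$ and $\Lambda_i(a)=\Lambda(G_i,a)$.

**Splitting the filtration class.** Apply Lemma 2 to the functions $g_f(x,\varepsilon)=\varepsilon f(x)$, for which $S=mR$. Define

$$
a_f(x)=\mathrm{clip}\Big(\tfrac12\big(g_f^{(1)}(x,1)-g_f^{(1)}(x,-1)\big)\Big).
$$

Then $|f(x)-a_f(x)|\le\mathbb E_\varepsilon|g_f^{(2)}(x,\varepsilon)|$. Jensen's inequality, over the sign and the random site of each input, gives

$$
\mathbb E\max_f\frac1m\sum_i\|f-a_f\|_{L_1(\mu_i)}\le CR.
$$

By (1), replacing $f$ with $a_f$ in (2) costs at most $CR$.

Taking odd parts and clipping do not increase $L_2$ or $L_\infty$ distances. Pull back to $\mathcal F$ partitions witnessing the two chaining bounds in Lemma 2, and intersect them. We obtain increasing partitions $\mathcal A_n$ of $\mathcal F$ with $|\mathcal A_n|\le2^{2^{n+1}}$ such that, for all $f$,

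$$
\sum_n2^{n/2}\delta_{2,n}(f)\le C\sqrt mR,\qquad\sum_n2^n\delta_{\infty,n}(f)\le CmR.\tag{4}
$$

Here $\delta_{p,n}(f)$ is the $L_p(\mu_{\mathcal D})$ diameter of $\{a_{f'}:f'\in\mathcal A_n(f)\}$. Choose one function from each such set and call it $\pi_nf$. Since $\mathcal F$ is finite, (4) forces $\pi_nf=a_f$ almost everywhere for large $n$.

**Passing to the sample.** Define the random pseudometric

$$
\rho(u,u')^2=\frac1m\sum_i\|u-u'\|_{L_2(\mu_i)}^2.
$$

The summands are i.i.d., have mean $\|u-u'\|_2^2$, and lie in $[0,\|u-u'\|_\infty^2]$. Using $e^x\le1+2x$ on $[0,1]$ in Chernoff's bound gives

$$
\Pr\Big(\rho(u,u')^2>2\|u-u'\|_2^2+\frac tm\|u-u'\|_\infty^2\Big)\le e^{-t}.
$$

There are at most $2^{2^{n+2}}$ pairs $(\pi_nf,\pi_{n+1}f)$. Take $t=2^{n+2}\tau$ with $\tau\ge1$. A union bound and (4) show that, with probability at least $1-Ce^{-\tau}$,

$$
\max_f\sum_n2^{n/2}\rho(\pi_nf,\pi_{n+1}f)\le C\sqrt{\tau m}\,R.
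$$

Also $\rho(a_f,\pi_nf)\le\sum_{l\ge n}\rho(\pi_lf,\pi_{l+1}f)$ almost surely. Summing a geometric series and integrating the tail yields

$$
\mathbb E\Theta\le C\sqrt mR,\qquad\text{where }\ \Theta=\max_f\sum_n2^{n/2}\rho(a_f,\pi_nf).\tag{5}
$$

From now on, condition on $G_1,\dots,G_m$.

**The energy budget.** The measures have mass zero, so assume $\psi(0)=0$, and hence $|\psi|\le1$. Extend $\psi$ by even reflections to a 1-Lipschitz function on $(\mathbb R/2\mathbb Z)^d$. With characters $e_k(p)=e^{\mathrm i\pi\langle k,p\rangle}$, Parseval's identity gives $\pi^2\sum_k|k|^2|\hat\psi(k)|^2\le1$, where $|k|$ is the Euclidean norm.

Put $\omega(s)=\min\{s,1/s\}$ and

$$
E_j(\psi)=\sum_{k\ne0}\omega(2^{-j}|k|)\,|k|^2|\hat\psi(k)|^2.
$$

Since $\sum_{j\ge0}\omega(2^{-j}|k|)\le4$, we have

$$
\sum_{j\ge0}E_j(\psi)\le1.\tag{6}
$$

For $j\ge0$, let $S_j\psi(p)=\mathbb E\,\psi(p+2^{-j}\xi)$ with $\xi$ standard Gaussian, and set $S_{-1}=0$. Then $S_j\psi$ is 1-Lipschitz and $\|S_j\psi-\psi\|_\infty\le C2^{-j}$. The Fourier multiplier of $S_j$ is $e^{-\pi^2s^2/2}$, where $s=2^{-j}|k|$.

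**One link of the chain.** Fix $j\ge0$ and $[0,1]$-valued $u,u'$ with $\rho(u,u')\le3\cdot2^{-j}$. Define

$$
L_j(\psi;u,u')=\frac1{\sqrt m}\sum_i\varepsilon_i\alpha_i(\psi),\qquad\alpha_i(\psi)=\int S_j\psi\,d\Lambda_i(u)-\int S_{j-1}\psi\,d\Lambda_i(u').
$$

We can write

$$
\alpha_i(\psi)=\int(S_j-S_{j-1})\psi\,d\Lambda_i(u)+\int S_{j-1}\psi\,d\big(\Lambda_i(u)-\Lambda_i(u')\big).\tag{7}
$$

Thus $|\alpha_i(\psi)|\le C2^{-j}+\|u-u'\|_{L_1(\mu_i)}$, and

$$
\Big(\frac1m\sum_i\alpha_i(\psi)^2\Big)^{1/2}\le C2^{-j}.\tag{8}
$$

Next let $\zeta_k=L_j(e_k;u,u')$. We have $\zeta_0=0$ and $L_j(\psi;u,u')=\sum_{k\ne0}\hat\psi(k)\zeta_k$. The character $e_k$ is $C|k|$-Lipschitz. For $j\ge1$, applying (7) to $e_k$ therefore gives

$$
(\mathbb E_\varepsilon|\zeta_k|^2)^{1/2}\le\big(e^{-\pi^2s^2/2}-e^{-2\pi^2s^2}\big)+Cse^{-2\pi^2s^2}\le Cse^{-s^2}.\tag{9}
$$

For $j=0$ the left side is at most $e^{-\pi^2s^2/2}$ and $s\ge1$, so the final bound holds there too.

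For $\lambda>0$, define

$$
Y_j(u,u')=\sup_\psi\big[L_j(\psi;u,u')-\lambda E_j(\psi)\big].
$$

Completing the square in each Fourier coefficient gives

$$
Y_j(u,u')\le\frac1{4\lambda}\sum_{k\ne0}\frac{|\zeta_k|^2}{|k|^2\omega(s)}.
$$

By (9),

$$
\mathbb E_\varepsilon Y_j(u,u')\le\frac{Cb_j}\lambda,\qquad b_j=4^{-j}\sum_{k\ne0}(s+s^{-1})e^{-2s^2}.\tag{10}
$$

At most $Cl^{d-1}$ lattice points have norm in $[l,l+1)$. Hence $b_j\le C2^{(d-2)j}$ for $d\ge2$, and $b_j\le C(j+1)2^{-j}$ for $d=1$.

**Union bound.** Let $T_n=\{\pi_lf:l\le n,\ f\in\mathcal F\}$, so that $|T_n|^2\le2^{2^{n+3}}$. The penalty in $Y_j$ does not depend on the signs. By (8), (F1) applies to $Y_j$ with $\sigma=C2^{-j}$.

Use it with failure probability $\exp(-2^{n+3}-j-\tau)$ for each pair in $T_n$. With probability at least $1-Ce^{-\tau}$,

$$
L_j(\psi;u,u')\le\lambda E_j(\psi)+\frac{Cb_j}\lambda+C2^{-j}\sqrt{2^n+j+\tau}\tag{11}
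$$

holds simultaneously for all $j,n,\psi$ and all $u,u'\in T_n$ with $\rho(u,u')\le3\cdot2^{-j}$.

**Summing the links.** Fix $f$. Let $n(j)$ be the least $n$ with $\rho(a_f,\pi_nf)\le2^{-j}$. Put $u_j=\pi_{n(j)}f$ and $u_{-1}=u_0$. The sequence $n(j)$ is nondecreasing, so (11) applies to $(u_j,u_{j-1})$ with $n=n(j)$.

If $n(j)=n\ge1$, then $2^{-j}<\rho(a_f,\pi_{n-1}f)$. Grouping the indices $j$ by the value of $n(j)$ gives

$$
\sum_{j\ge0}2^{-j}2^{n(j)/2}\le2+3\Theta.\tag{12}
$$

The links for $j=0,\dots,J$ telescope to $m^{-1/2}\sum_i\varepsilon_i\int S_J\psi\,d\Lambda_i(u_J)$. By (1), replacing $(S_J\psi,u_J)$ with $(\psi,a_f)$ costs at most $C\sqrt m\,2^{-J}$. Now sum (11), use (6) and (12), and choose $\lambda=(\sum_{j\le J}b_j)^{1/2}$. For all $f$ and $\psi$,

$$
\frac1{\sqrt m}\sum_i\varepsilon_i\int\psi\,d\Lambda_i(a_f)\le C\Big(\Big(\sum_{j\le J}b_j\Big)^{1/2}+\sqrt m\,2^{-J}+1+\Theta+\sqrt\tau\Big).
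$$

Take $J=\lceil d^{-1}\log_2m\rceil$. The first three terms are then at most $C\sqrt m\,r_d(m)$. The class $\mathrm{Lip}$ is symmetric, so the bound also holds in absolute value. Integrating over $\tau$, applying (5), and dividing by $\sqrt m$ proves (2). □

# C Proof of Theorem 2

## C.1 Sum aggregation

Offsets increase the Rademacher complexity by at most $m^{-1/2}$, so Corollary 1 gives the upper bound.

For the lower bound, first take single-vertex graphs with $o=0$ and $z\sim\mu$. Their diagram is $\{(h(z),1)\}$. Using $\varphi(p)=(p_2-p_1)/2$ and desymmetrization,

$$
\mathrm{Gap}_m\ge\tfrac14\big(\mathfrak R_m(\mathcal H;\mu)-m^{-1/2}\big).\tag{13}
$$

Next fix $h$ and $z$. Choose offsets so that a three-vertex path has consecutive filtration values $h(z),U_2,U_1$. Here $(U_1,U_2)$ is uniform on $Q=[\frac14,\frac38]\times[\frac58,\frac34]$. The path has size 7, and its diagram consists of the constant point $(h(z),1)$ and the point $(U_1,U_2)$.

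After subtracting a constant, any 1-Lipschitz function on $Q$ is bounded by $1/16$. Since $Q$ has distance $1/8$ from the diagonal, this function extends to an element of $\Phi$. By (F3), $\mathrm{Gap}_m\ge c\sqrt{\log m/m}$. This absorbs the negative term in (13) and proves (a). □

## C.2 Max aggregation

Write $\vartheta(x)=\min\{1,\sqrt{\log(1/x)/m}\}$, with $\vartheta(0)=1$. For a prior on a finite metric space, put $I_P(h)=\int_0^\infty\vartheta(P(B(h,r)))\,dr$. It suffices to treat each finite $T\subseteq\mathcal H$.

**Upper bound.** Let $X_h$ be the empirical mean of $\mathrm{Max}_{k,\varphi}(\cdot,f_h)$ minus its expectation. By Lemma 1 and Hoeffding's lemma, $X_u-X_v$ is sub-Gaussian with variance proxy $\|u-v\|_\infty^2/m$. For a prior $P$ on $T$, define, with $0/0=0$,

$$
\Xi=\log\mathbb E_{u,v\sim P}\exp\frac{m(X_u-X_v)^2}{4\|u-v\|_\infty^2}.
$$

Then $\Xi\ge0$ and $\mathbb E\Xi\le\log\sqrt2$.

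Fix $h$ and set $\kappa_j=\kappa_P(h,2^{-j})$. Let $J\le\infty$ be the supremum of the indices with $\kappa_j\le m$. For $j\le J$, let $Q_j$ be $P$ conditioned on $B(h,2^{-j})$, so $Q_0=P$. The Donsker–Varadhan inequality for $Q_j\otimes Q_{j-1}$, followed by Cauchy–Schwarz, gives

$$
|\mathbb E_{Q_j}X-\mathbb E_{Q_{j-1}}X|\le6\cdot2^{-j}\sqrt{(2\kappa_j+\Xi)/m}.
$$

Moreover $\sum_{j\le J}2^{-j}\sqrt{\kappa_j/m}\le2I_P(h)$. If $J=\infty$, then $Q_j$ is eventually the point mass at $h$. Otherwise $I_P(h)\ge2^{-J-1}$, so $|X_h-\mathbb E_{Q_J}X|\le2^{1-J}\le4I_P(h)$. In both cases,

$$
|X_h|\le|\mathbb E_PX|+CI_P(h)+C\sqrt{\Xi/m}.
$$

The first term has expectation at most $m^{-1/2}$. Maximize over $h$, take expectations, and optimize $P$.

**Realizing Lipschitz functions by persistence.** Choose a finite nonempty $Z_0\subseteq\mathcal Z$ such that

$$
\rho(h,g):=\max_{z\in Z_0}|h(z)-g(z)|\ge\tfrac12\|h-g\|_\infty\qquad(h,g\in T).
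$$

Let $S\subseteq T$ be nonempty, and let $\psi:S\to[-\eta,\eta]$ be 1-Lipschitz for $\rho$. We construct a forest $G_\psi$ such that, for the $\varphi$ in the theorem,

$$
\mathrm{Max}_{1,\varphi}(G_\psi,f_h)=\tfrac18-\eta+\psi(h)\qquad(h\in S).\tag{14}
$$

For each $g\in S$, put $t_g=\eta-\psi(g)\in[0,2\eta]$ and add a path with three consecutive parts:

1. a root with offset zero and any feature;
2. a *barrier*, with one vertex of feature $z$ and offset $\frac34+t_g-g(z)$ for each $z\in Z_0$;
3. a *valley*, with one vertex of feature $z$ and offset $\frac14-t_g-g(z)$ for each $z\in Z_0$.

Under $f_h$, the root enters first, then the valley, then the barrier. The oldest valley component dies when the last barrier vertex enters. It contributes the point

$$
\Big(\tfrac14-t_g+\min_{Z_0}(h-g),\ \ \tfrac34+t_g+\max_{Z_0}(h-g)\Big).
$$

Its distance from $(\frac14,\frac34)$ is exactly $t_g+\rho(h,g)\le3\eta<\frac18$. Every other bar is born at the root, dies in the valley, or is born in the barrier, and $\varphi$ vanishes on it. The output is therefore

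$$
\tfrac18-\eta+\max_{g\in S}\big(\psi(g)-\rho(h,g)\big).
$$

The maximum equals $\psi(h)$, which proves (14).

**Extracting a tree.** Use the metric $\rho$, and let $I_*=\inf_P\max_hI_P(h)$. This is at least half the corresponding value for the uniform metric. It remains to prove $\mathrm{Gap}_m\ge c(I_*+m^{-1/2})$.

The map $P\mapsto I_P(h)$ is continuous. By Kakutani's fixed point theorem, some $P$ is supported on the maximizers of $I_P$. Thus $I_P\ge I_*$ on its support. Apply (F4) to obtain $S,\nu,\rho'$. Since $\vartheta(\sqrt x)\ge\vartheta(x)/\sqrt2$,

$$
\int_0^\infty\vartheta\big(\nu(B_{\rho'}(h,r))\big)\,dr\ge cI_*\qquad(h\in S).\tag{15}
$$

The $\rho'$-balls of radius $s_j=\eta2^{-j}$ form nested partitions of $S$. Denote the cell of $h$ by $A_j(h)$. Level 0 has one cell, and some level $J\ge1$ consists of singletons. Put $p_j(h)=\nu(A_j(h))/\nu(A_{j-1}(h))$.

The integral in (15) is at most $\sum_{j=1}^Js_{j-1}\vartheta(\nu(A_j(h)))$. Using $\vartheta(xy)\le\vartheta(x)+\vartheta(y)$ and summing a geometric series,

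$$
\sum_{j=1}^Js_j\vartheta(p_j(h))\ge cI_*\qquad(h\in S).\tag{16}
$$

**The hard distribution.** Give each cell $A$ at each level $j\ge1$ an independent sign $\varepsilon_{j,A}$, and define

$$
\psi(h)=\frac14\sum_{j=1}^Js_j\,\varepsilon_{j,A_j(h)}.
$$

Then $|\psi|\le\eta$ and $\mathbb E\psi=0$. If $h,g$ first separate at level $j$, then $|\psi(h)-\psi(g)|\le s_j<\rho(h,g)$. So $G_\psi$ is defined, and we let $\mathcal D$ be its law.

For $m$ independent draws, let $X_{j,A}$ be the average of the $m$ signs of cell $A$. Consider a cell whose children $A$, at level $j$, have conditional masses $p_A$. By (F2), there is a constant $c_0>0$ with $\Pr(X_{j,A}\ge c_0\vartheta(p_A))\ge cp_A$. By independence,

$$
M=\max_A\big(X_{j,A}-c_0\vartheta(p_A)\big)
$$

is nonnegative with probability at least $1-e^{-c}$. Applying (F1) with $\sigma=m^{-1/2}$ then gives $\mathbb EM\ge-Cm^{-1/2}$.

Descend the tree, always choosing a maximizing child, and call the final leaf $h^*$. The cell reached at level $j-1$ is independent of the signs at level $j$. By (14) and (16),

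$$
\mathrm{Gap}_m\ge\frac14\,\mathbb E\sum_{j=1}^Js_jX_{j,A_j(h^*)}\ge cI_*-Cm^{-1/2}.
$$

Finally, take $\psi$ in (14) to be the constant $\pm\eta$ with a random sign. This gives $\mathrm{Gap}_m\ge cm^{-1/2}$. The two bounds together prove (b). □

## C.3 Mean aggregation

Let $\mathcal Z=\{0,1,2,\dots\}$. For $\theta\in[0,1]$, define $h_\theta(0)=0$ and

$$
h_\theta(i)=\frac\eta2+\xi_i(\theta),\qquad\xi_i(\theta)=\frac{\eta}{2^i\pi}\sin(2^i\pi\theta)\qquad(i\ge1).
$$

Let $\mathcal H$ consist of the functions with rational $\theta$. Since $\|h_\theta-h_{\theta'}\|_\infty\le\eta|\theta-\theta'|$, the uniform prior on $[0,1]$ gives $\mathrm{PB}_m\le Cm^{-1/2}$. Dudley's entropy bound gives the same estimate for $\mathfrak R_m^*$.

Let $G^{(i)}$ be a path with features $0,0,i$ and offsets $0,\frac12,\frac12-\frac\eta2$. If $\xi_i>0$, its only bar is $(0,1)$ and the mean is $1/2$. If $\xi_i<0$, it has a second bar of length $|\xi_i|$, and the mean is $(1+|\xi_i|)/4<1/3$.

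For non-dyadic $\theta$, the signs of the $\xi_i$ encode its binary digits. Hence every finite sign pattern occurs. Take $\mathcal D$ uniform on $N$ of these paths. Choose positive signs on the sampled paths and negative signs on the others. The gap is at least $(1-m/N)/6$, and letting $N\to\infty$ proves (c). □

## C.4 Arbitrary estimators

Fix $\mathcal D$. Draw $2m$ inputs from it and let $\mathcal D'$ be their empirical distribution. Give the estimator $m$ samples from $\mathcal D'$. At least $m$ of the $2m$ indices remain unsampled. Redraw the inputs at the first $m$ such indices, obtaining $\mathcal D''$.

The data have the same joint law with $\mathcal D'$ as with $\mathcal D''$. By the triangle inequality, the estimator's average uniform error is at least

$$
\frac12\,\mathbb E\sup_{g\in\mathcal C}|\mathbb E_{\mathcal D'}g-\mathbb E_{\mathcal D''}g|=\frac14\,\mathbb E\sup_{g\in\mathcal C}\Big|\frac1m\sum_{i=1}^m\big(g(G_i)-g(G_i')\big)\Big|,
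$$

where $G_i,G_i'$ are independent draws from $\mathcal D$. Jensen's inequality and a supremum over $\mathcal D$ prove (d). □

# D Proofs of corollaries

**Proof of Corollary 1.** Define

$$
\Lambda(G,a)=\frac1{2|G|}\sum_{p\in\mathrm{Dg}(G,a)}\big(\delta_{(p_1,p_2)}-\delta_{(p_2,p_1)}\big).
$$

This measure has mass zero. Its total variation is at most one, because the diagram has at most $|G|$ points. For $\psi\in\mathrm{Lip}$, we have $\int\psi\,d\Lambda=\mathrm{Sum}_\varphi$, where

$$
\varphi(p)=\tfrac12\big(\psi(p_1,p_2)-\psi(p_2,p_1)\big)
$$

belongs to $\Phi$. Lemma 1 therefore gives (1).

Conversely, every $\varphi\in\Phi$ arises from its odd extension across the diagonal. That extension is 1-Lipschitz, as one sees by splitting a segment where it crosses the diagonal. Theorem 1 gives

$$
\mathbb E\sup_{f,\varphi}\Big|\sum_i\varepsilon_i\mathrm{Sum}_\varphi(G_i,f)\Big|\le C\big(m\mathfrak R_m(\mathcal F;\mu_{\mathcal D})+\sqrt{m\log m}\big),\tag{17}
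$$

and symmetrization completes the proof. □

**Proof of Corollary 2.** We follow the peeling argument of [15]. Suppose $Z=\sup_x\|\sum_i\varepsilon_ix_i\|_2$, where all $\|x_i\|_2\le b$. Bounded differences give $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2mb^2/2}$. Pass the vectors through $n$ ReLU layers whose norm bounds have product $M$. Applying (F5) $n$ times and optimizing $\lambda$, the expected supremum of the norm of the signed sum of outputs is at most

$$
M\big(\mathbb EZ+b\sqrt{2nm}\big).\tag{18}
$$

For the GNN, fix one vertex $v_i$ in each graph. Between applications of (F5), Jensen's inequality replaces each neighborhood mean by a uniformly chosen vertex of that neighborhood. For every resulting choice of input vertices, $\mathbb EZ\le B\sqrt m$. Hence

$$
\mathbb E_\varepsilon\sup\Big\|\sum_i\varepsilon_iH_{v_i}^{(L)}\Big\|_2\le3BM_G\sqrt{Lm}.
$$

By Jensen's inequality, the same bound holds for the mean-pooled representation. Scalar contraction shows that the filtration class has $\mathfrak R_m\le(1+6BM_G\sqrt L)/\sqrt m$.

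Let $x(G)$ be the concatenated input to the head, so $\|x(G)\|_2\le BM_G+A$. For a unit vector $w$, the function $\langle w,\varphi_j\rangle$ belongs to $\Phi$ scaled by the Lipschitz constant of $\varphi_j$. The persistence coordinates of $\sum_i\varepsilon_ix(G_i)$ therefore have norm at most $A$ times the sum of the suprema in (17) for degrees 0 and 1. Thus

$$
\mathbb E\sup\Big\|\sum_i\varepsilon_ix(G_i)\Big\|_2\le C\sqrt m\Big((1+A)BM_G\sqrt L+A\sqrt{\log m}\Big).
$$

Apply (18) to the head, conditionally on the graphs, and then average over the graphs. The full model has Rademacher complexity

$$
\mathfrak R\le\frac{CM_H}{\sqrt m}\Big((1+A)BM_G\sqrt{L+\ell}+A\sqrt{\ell+\log m}\Big).
$$

The standard margin inequality $L_{\mathcal D,0}\le\hat L_{\mathcal S,\gamma}+2\mathfrak R/\gamma+\sqrt{\log(1/\delta)/(2m)}$ completes the proof. □
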